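# A Sharp Lower Bound for Over-Relaxation in Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to a constant factor, how many point relaxations are needed to halve the energy norm of the error in the five point model problem with $N$ unknowns. Nodes may be relaxed in any order, any number of times, with any factors in $(0,2)$. For the worst initial error the answer is $N\log^{3/2}N$ if the schedule is fixed in advance, and $N\log N$ if it may depend on that error. The lower bounds hold for every method which changes one value at a time and keeps the norm within a constant multiple of its initial size, so no ordering can give relaxation the linear count of multigrid. The schedules attaining the bounds use two factors and are not sequences of sweeps. Only relaxations are counted, not the work of finding the schedule.

**1. Introduction.** A relaxation method improves an approximate solution one meshpoint at a time. On a positive definite system a step with factor $0<\omega<2$ never increases the energy norm of the error, whichever point is chosen. Leland and Rollett [10] built on this to prove that over-relaxation converges when the order changes from sweep to sweep, as it may on a parallel machine. Their experiments showed no consistent gain over optimal successive over-relaxation (SOR), but they suggested that more might be had from multistep methods, in which a node can run ahead of its neighbors. This raises the question of what freedom of ordering is worth at best. On the model problem optimal SOR halves the error in $O(N^{3/2})$ operations, while multigrid needs only $O(N)$.

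This note settles the question for the model problem when both the order and the factors are free. The main result is a lower bound. It shows that the monotone decrease of energy, which makes every ordering safe, also prevents every ordering from reaching $O(N)$. We then construct schedules which meet the bound, including the power of the logarithm.

**2. Algorithm and lower bound theory.** The nodes are the points of $\{1,\dots,n-1\}^2$, so $N=(n-1)^2$, and grid functions are zero elsewhere. Let $(Ax)(p)=4x(p)-\sum_{p'\sim p}x(p')$. A relaxation of $Au=b$ at $p$ with factor $\omega$ is

$$u(p)\leftarrow(1-\omega)u(p)+\frac{\omega}{4}\Big[b(p)+\sum_{p'\sim p}u(p')\Big].$$

We write $\langle x,y\rangle=x^TAy$ and $\|x\|^2=\langle x,x\rangle$, and use $|x|$ for the Euclidean norm. Orthogonality, adjoints and the projection $\Pi_V$ onto a subspace $V$ all refer to $\langle\cdot,\cdot\rangle$. Let $e_p$ be the unit vector equal to $1/2$ at $p$ and zero elsewhere. A relaxation acts on the error by

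$$x\mapsto x'=x-\omega\langle x,e_p\rangle e_p,\qquad \|x\|^2-\|x'\|^2=4\Big(\frac2\omega-1\Big)|x-x'|^2. \tag{1}$$

A *schedule* is a finite list of relaxations with factors in $(0,2)$. Let $T_{\rm pre}$ be the least length of a schedule which at least halves the norm of every error. Let $T_{\rm ad}$ be the least number such that each error is at least halved by some schedule of that length or less. These are the costs of the best *prescribed* and the best *adaptive* method. Throughout, $c$ and $C$ denote positive absolute constants, logarithms are to base 2, and $n$ is sufficiently large.

**Theorem 2.1.** *For the five point model problem,*

$$cN\log^{3/2}N\le T_{\rm pre}\le CN\log^{3/2}N,\qquad cN\log N\le T_{\rm ad}\le CN\log N.$$

*The upper bounds need only the factors $1$ and $2-n^{-3}$.*

The upper bounds are proved in sections 3 to 6. The lower bounds follow from a local statement which does not mention relaxation.

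**Theorem 2.2.** *There is a constant $C_0$ with the following property. Let $Q\subset[n/4,3n/4]^2$ be a square of $\nu\times\nu$ nodes, where $\nu$ is a power of two and $C_0\le\nu\le n/C_0$. Then there is an $x_0$ with $\|x_0\|=1$ such that any sequence $x_0,\dots,x_T$ which changes one node at a time, and has $\|x_t\|\le\Gamma$ for all $t$ and $\|x_T\|\le1/2$, makes at least*

$$c\,\Gamma^{-1}\nu^2\log\nu\,\big(\log(n/\nu)\big)^{1/2}$$

*of its changes in $Q$.*

The strategy is as follows. If there are few changes, most nodes must jump over some common interval of values. The nodes which have jumped are separated from the others by a front. We show that at some moment this front carries energy of order $\log\nu$ on each of about $\log\nu$ length scales.

For a set $X$ of nodes let $E_X(v)$ be the sum of $(v(p)-v(p'))^2$ over adjacent pairs in $X$, so that $E_X(v)\le\|v\|^2$. We use the discrete Poincaré inequality: on a rectangle $X$ of aspect ratio at most 2, the variance of $v$ under the uniform distribution satisfies

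$$\operatorname{Var}_X v\le C\,E_X(v). \tag{2}$$

The next three lemmas share these hypotheses. We have $\nu=2^K$ with $K$ large, and $G\subset Q$ contains at least half the nodes of $Q$. The functions $v_0,\dots,v_T$ on $Q$ change one node at a time and take only the values 0 and 1 on $G$. On $G$ we have $v_0=0$ and $v_T=1$. We put $E=\max_tE_Q(v_t)$.

For $S\subset G$ let $\kappa(S)$ be the least value of $E_Q(v)$ when $v=1$ on $S$ and $v=0$ on $G\setminus S$. First we remove backtracking, by the uncrossing argument of Bienstock and Seymour [2].

**Lemma 1.** *$G$ can be enumerated so that $\kappa(S)\le E$ for every initial segment $S$.*

**Proof.** Edge by edge, $E_Q(\max(v,v'))+E_Q(\min(v,v'))\le E_Q(v)+E_Q(v')$. Hence

$$\kappa(S\cup S')+\kappa(S\cap S')\le\kappa(S)+\kappa(S').$$

Consider sequences $\emptyset=S_0,\dots,S_T=G$ in which $\kappa(S_t)\le E$ and $S_t\setminus S_{t-1}$ has at most one element. The sets $\{p\in G:v_t(p)=1\}$ form one such sequence. Choose a sequence minimising $\sum\kappa(S_t)$ and, subject to that, $\sum\#S_t$.

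Suppose $S_{t-1}\not\subset S_t$, so that $1<t<T$. Then $\kappa(S_{t-1}\cup S_t)\ge\kappa(S_t)$, since otherwise we could improve the sequence by replacing $S_t$ with this union. Therefore $\kappa(S_{t-1}\cap S_t)\le\kappa(S_{t-1})$, and replacing $S_{t-1}$ with this smaller set contradicts the choice. So the sets increase, one element at a time. $\square$

Call a maximal dyadic subsquare of $Q$ in which $G$ has density below $1/4$ a *hole*. Holes are disjoint, and every node outside $G$ lies in one. The set $G'$ of nodes in no hole is therefore a subset of $G$ with at least $\nu^2/4$ elements.

Put $\alpha=2^{-5}$ and $\eta=2^{-8}$, and let $D$ be the power of two with $\eta K/128<D\le\eta K/64$. Since $K$ is large, $D\ge1/\eta$. For a dyadic square $X$ of side $\ell\ge D$, let $\sigma(X)$ be the sum of the sides of those holes contained in $X$ which have side at least $\ell/D$.

**Lemma 2.** *Let $X$ and $X'$ be the dyadic squares of sides $\ell\ge D$ and $\eta\ell$ containing a node $p\in G'$, and suppose $\sigma(X)\le\eta\ell$. Let $v$ take only the values 0 and 1 on $G$, each at no fewer than $\alpha\ell^2$ nodes of $G\cap X$. Then $E_{X\setminus X'}(v)\ge cD$.*

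**Proof.** Divide $X$ into $D\times D$ equal tiles. A tile has *type* $i\in\{0,1\}$ if at least a fraction $\alpha/2$ of its nodes belong to $G$ and have $v=i$. A tile may have both types. There are at least $\alpha D^2/2$ tiles of each type. A tile not contained in a hole has density at least $1/4$, and so has some type.

Call a row or column of tiles *blocked* if it meets $X'$ or has a tile contained in a hole. No hole contains $X$, because $p\in G'$. So at most $2\eta D=\alpha D/4$ rows are blocked, and likewise for columns. We can therefore find $\alpha D/4$ unblocked rows containing a tile of type 1, and as many unblocked columns containing a tile of type 0. Pair them off to form crosses.

Each cross is connected, all its tiles have a type, and both types occur. Hence it contains tiles of types 0 and 1 which are equal or adjacent. On their union the variance of $v$ is at least $\alpha/8$, so by (2) the energy there is at least $c$. No tile lies in more than two crosses, and the lemma follows by summation. $\square$

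**Lemma 3.** *$E\ge cK^2$.*

**Proof.** Enumerate $G$ as in lemma 1. Let $K'\ge K/2$ be the number of dyadic lengths $\ell$ with $D\le\ell\le\nu$. There are at least $K'\nu^2/4$ pairs $(p,X)$ in which $p\in G'$ and $X$ is a dyadic square of such a side containing $p$. We discard two kinds of pair.

First discard those in which $p$ is among the first $\alpha\ell^2$ or the last $\alpha\ell^2$ elements of $G\cap X$. They number at most $2\alpha K'\nu^2=K'\nu^2/16$.

Next discard those with $\sigma(X)>\eta\ell$. A hole of side $r$ contributes to $\sigma(X)$ for at most one square $X$ of each side $\ell\le Dr$, and for no larger square. Therefore

$$\sum_X\ell\,\sigma(X)\le\sum_{\rm holes}2Dr^2\le2D\nu^2.$$

The squares in question thus have total area at most $2D\nu^2/\eta\le K'\nu^2/16$.

At least $K'\nu^2/8$ pairs remain, so some node $p$ occurs in at least $K'/8$ of them. Let $S$ be the initial segment ending at $p$, and let $v$ attain $\kappa(S)$. Lemma 2 applies to this $v$ in each of the corresponding squares $X$. A node belongs to at most eight of the sets $X\setminus X'$, so $E\ge\kappa(S)\ge cDK'\ge cK^2$. $\square$

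**Proof of theorem 2.2.** Let $a$ be the largest mean value on $Q$ of a function of norm 1, and let $x_0$ attain it. Consider the function which is 1 within distance $\nu$ of the centre of $Q$, is 0 beyond distance $n/8$, and is linear in the logarithm of the distance in between. Its squared norm is at most $C/\log(n/\nu)$, so

$$a\ge c\big(\log(n/\nu)\big)^{1/2}. \tag{3}$$

The mean of $x_T$ on $Q$ is at most $a/2$. By (2), both $x_0$ and $x_T$ have variance at most $C$ on $Q$. If $C_0$ is large, (3) and Chebyshev's inequality show that

$$x_0(p)\ge7a/8\quad\text{and}\quad x_T(p)\le5a/8 \tag{4}$$

at seven eighths or more of the nodes of $Q$.

Let $k\nu^2$ be the number of changes in $Q$, so that $k\ge7/8$. Divide $(5a/8,7a/8)$ into $\lceil4k\rceil\le6k$ equal open intervals. One of them, say $(\lambda,\lambda+\Delta)$, contains at most $\nu^2/4$ of the values written in $Q$, and $\Delta\ge a/(24k)$. Let $G$ consist of the nodes which satisfy (4) and never hold a value in this interval. Then $\#G\ge\nu^2/2$.

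Let $v_t$ be $(\lambda+\Delta-x_t)/\Delta$ truncated to $[0,1]$. These functions satisfy the hypotheses of the lemmas, and $E\le\Gamma^2/\Delta^2$. Lemma 3 gives $24k\Gamma/a\ge c\log\nu$, and (3) completes the proof. $\square$

**Corollary 2.3.** *Suppose a method changes one value of the approximate solution at a time, never lets the norm of the error exceed $\Gamma$ times its initial value, and halves every error. Then for some initial error it makes at least $c\Gamma^{-1}N\log N$ changes. If its list of nodes is fixed in advance, that list has length at least $c\Gamma^{-1}N\log^{3/2}N$.*

**Proof.** For the first claim take the largest admissible $\nu$. For the second take $\sqrt n/2<\nu\le\sqrt n$. There are at least $cN/\nu^2$ disjoint admissible squares, and we apply theorem 2.2 to the one the list visits least often. $\square$

By (1), schedules have $\Gamma=1$, so the lower bounds in theorem 2.1 are proved. The corollary puts no other restriction on how the new values are computed. It allows stale data and auxiliary storage, and its first part covers greedy and random choices of node. Multigrid escapes because a coarse grid correction, when partly written, can increase the norm greatly.

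In the setting of [10] the factor is constant. An elementary argument shows that no prescribed order can then improve on the count of SOR by more than a constant multiple.

**Proposition 2.4.** *A schedule with a single factor $\omega$ which halves every error has length $T\ge cN^{3/2}$.*

**Proof.** Every node must be relaxed, so $T\ge N$. Taking determinants gives $|1-\omega|^T\le2^{-N}$. Using the first fact for $\omega<3/2$ and the second otherwise, we get $T\ge cN/(2-\omega)$.

Now start from the lowest eigenvector $\psi(i,j)=\sin(\pi i/n)\sin(\pi j/n)$, for which $|\psi|^2=n^2/4$ and $\|\psi\|\le C$. The final error $x$ has $|x|\le|\psi|/2$, so $\psi^T(\psi-x)\ge n^2/8$. The absolute values of the changes therefore sum to at least $n^2/8$, while by (1) their squares sum to at most $C/(2-\omega)$. The Cauchy–Schwarz inequality gives $T\ge c(2-\omega)N^2$. Multiply the two bounds. $\square$

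Convergence with free order and variable factors goes back to Ostrowski [11]. Work on the rate has mostly concerned sweeps. Varga [15] and Goodman and Madras [6] compared fixed orderings, and Oswald and Zhou [12] gave upper bounds for shuffled ones. The lower bounds of Lee and Sidford [9] and Sun and Ye [13] concern random and cyclic orders on specially constructed problems. We know of no published superlinear lower bound for the model problem which allows every order, and of no published upper bound for schedules in our sense below the $O(N^{3/2})$ of optimal SOR [16].

**3. Reflection analysis.** Until section 6 we take $n=2^J$ and use idealised operations. Let $R_y$ be the reflection which reverses $y$ and fixes its orthogonal complement. Then $R_p=R_{e_p}$ is relaxation at $p$ with $\omega=2$. A *gate* is one of the following:

- a relaxation with $\omega=1$ or $\omega=2$, at *price* 1;
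- a reflection $R_y$ with $y$ supported on two adjacent nodes, at price $J$.

A *circuit* is a product of gates, and its price is the sum of theirs. It is *orthogonal* if all its gates are reflections, and its inverse then has the same price. Section 6 justifies the prices.

Our aim is to carry out coarse corrections $I-\Pi_V$. We do so by rotating $V$ onto single nodes, relaxing there, and rotating back. The rotation is Grover's [7], in the subspace form used in [1].

**Lemma 4.** *Let $Z$ be spanned by the $e_p$ at $m$ pairwise nonadjacent nodes. Let $V\perp Z$, let $\Phi$ be an isometry of $V$ onto $Z$, and let $\theta=\pi/(4q)$ with $q$ a positive integer. Suppose an orthogonal circuit $U$ of price $P$ maps $Z$ onto $\{\cos\theta\,\Phi f+\sin\theta\,f:f\in V\}$. Then $I-\Pi_V$ is a circuit, and $I-2\Pi_V$ an orthogonal circuit, each of price at most $5q(P+m)$.*

**Proof.** The chosen $e_p$ are orthonormal, so $I-\omega\Pi_Z$ is a product of $m$ relaxations. Put $Y=U(I-2\Pi_Z)U^{-1}(I-2\Pi_Z)$. If $f_1,\dots,f_m$ is an orthonormal basis of $V$, then $Y$ rotates each of the mutually orthogonal planes $\operatorname{span}(\Phi f_i,f_i)$ through $2\theta$. So $Y^q$ maps $Z$ onto $V$, and $I-\omega\Pi_V=Y^q(I-\omega\Pi_Z)Y^{-q}$. $\square$

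To obtain $U$ we build up a function piece by piece, while a moving spike supplies or absorbs the energy required. The spike plays the part of Creutz's demon [5].

A *drawing* of $y$ is a sequence of grid functions $y_k$, running from 0 to $y$, together with nodes $p_k$, the positions of the *pen*. Two kinds of step are allowed.

- In a *pen step*, of price $J$, the node $p_k$ is equal or adjacent to $p_{k-1}$, and $y_k-y_{k-1}$ is supported on $\{p_{k-1},p_k\}$.
- In a *plain step*, of price 1, the pen stays put and $y_k=R_py_{k-1}$ for a node $p$ neither equal nor adjacent to it.

The *height* of the drawing is $\max\|y_k\|$. A drawing may be multiplied by a scalar without changing its price.

**Lemma 5.** *Let $y\ne0$ have a drawing of price $P$ and height $M$ whose pen starts and ends at a node $o$ with $e_o\perp y$. Then $I-\Pi_{\operatorname{span}(y)}$ is a circuit, and $R_y$ an orthogonal circuit, each of price at most $CPM/\|y\|$.*

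**Proof.** Put $q=\lceil M/\|y\|\rceil$, $\theta=\pi/(4q)$ and $\rho=\|y\|/\sin\theta\ge M$. Let $z_k=y_k+\beta_ke_{p_k}$, where $\beta_k$ is the larger root of $\|y_k+\beta e_{p_k}\|=\rho$.

In a pen step $z_{k-1}$ and $z_k$ have equal norms. If they differ, the reflection in their difference exchanges them, and it is a gate. In a plain step $R_p$ fixes $e_{p_k}$, so $\beta_k=\beta_{k-1}$ and $z_k=R_pz_{k-1}$. An orthogonal circuit of price at most $P$ therefore maps $\rho e_o$ to $y+\rho\cos\theta\,e_o$. Apply lemma 4 with $m=1$. $\square$

Next we need a front of low energy. The following lemma is the counterpart of lemma 3.

**Lemma 6.** *On a $\mu\times\mu$ array $X$, $\mu\ge2$, there is a sequence of at most $C\mu^2$ functions $w_k:X\to[0,1]$, running from 0 to 1, such that $E_X(w_k)\le C\log^2\mu$ and $w_k-w_{k-1}$ is supported at one point $z_k$. Any $t$ terms of the sequence $(z_k)$, taken in order, form a path of length at most $C\mu\sqrt t$.*

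**Proof.** Put $\delta=1/(4\log\mu)$, $\ell_0=\mu$ and $\ell_{j+1}=\lceil(1+\delta)\ell_j/2\rceil$, and stop at the first $L$ with $\ell_L\le8$. Then $\ell_{j+1}\le3\ell_j/4$, so $L\le3\log\mu$ and $\sum1/\ell_j\le C$. Since $2\ell_{j+1}\le\ell_j(1+\delta+2/\ell_j)$, we get

$$\ell_j\le C\mu2^{-j}. \tag{5}$$

Cover an interval of $\ell_j$ points by its first and its last $\ell_{j+1}$ points. The overlap has between $\delta\ell_j$ and $\delta\ell_j+2$ points. Take the partition of unity which is linear across the overlap. Its tensor square $\chi_1,\dots,\chi_4$ is a partition of unity on a square of side $\ell_j$, subordinate to four subsquares of side $\ell_{j+1}$. Writing $\nabla$ for the difference across an edge, we have $\sum_i|\nabla\chi_i|\le2/(\delta\ell_j)$, and this sum vanishes off a set of at most $2\ell_j(\delta\ell_j+3)$ edges.

Define the sequence recursively. On a square of side $\ell_L$, raise the points from 0 to 1 in turn. On a square of side $\ell_j$ with $j<L$, run for $i=1,\dots,4$ through the functions

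$$w=\chi_1+\dots+\chi_{i-1}+\chi_iw',$$

where $w'$ runs through the sequence for the $i$th subsquare. There are $4^L\ell_L^2\le C\mu^2$ steps.

We have $|\nabla w|\le\sum_i|\nabla\chi_i|+|\nabla w'|$, with the last term present only on edges inside the subsquare. Unrolling the recursion bounds $|\nabla w|$ by one term from each level. The numbers $2/(\delta\ell_j)$ increase geometrically, so the square of any sum of them is at most $C$ times the sum of their squares. Hence

$$E_X(w)\le C+C\sum_{j<L}\frac{\ell_j(\delta\ell_j+3)}{\delta^2\ell_j^2}\le C\Big(\frac L\delta+\frac1{\delta^2}\Big)\le C\log^2\mu.$$

Finally, at level $j$ the steps fall into $4^j$ consecutive runs, each confined to a square of side $\ell_j$. Among $t$ selected terms, at most $\min(t,C4^j)$ consecutive pairs have their smallest common run at level $j$. By (5) the path has length at most $C\sum_j\min(t,4^j)\mu2^{-j}\le C\mu\sqrt t$. $\square$

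For $h\le n$ a power of two, let $S_h$ be the space of grid functions which are bilinear on each cell of the mesh $h\mathbb Z^2$. Let $I_h$ be interpolation on this mesh, and call the nodal basis functions *hats*. We use three standard finite element facts about $f\in S_h$ (see [14]).

- $\|f\|^2$ is comparable to the sum of squared differences along mesh edges, and to the Dirichlet integral of the piecewise bilinear function.
- $|f|^2$ is comparable to $h^2$ times the sum of squared values at mesh nodes.
- If $f$ vanishes outside an open box of $\mu\times\mu$ cells, $\mu\ge2$, then $\max_p|f(p)|\le C(\log\mu)^{1/2}\|f\|$.

Applying lemma 6 to the mesh nodes of such a box gives

$$\|I_h(w_kf)\|\le C\big(\|f\|+\log\mu\,\max_p|f(p)|\big). \tag{6}$$

Note also that $Af=0$ at nodes interior to a cell, so $e_p\perp S_h$ at those nodes.

Pen steps alone would cost a factor $J$ too much. We avoid this by filling small cells with plain steps. Let $s$ be the power of two with $J\le s<2J$.

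**Lemma 7.** *Suppose a drawing has reached $y\in S_s$ with the pen at the centre of a hat $\varphi$ of $S_s$, and let $|\lambda|\le1$. It can be continued to $y+\lambda\varphi$, with the pen returning, at price at most $Cs^2$ and through functions of norm at most $\|y\|+Cs$.*

**Proof.** Treat the four cells under $\varphi$ in turn, using coordinates $0\le i,j\le s$ which increase to the east and north. Call the nodes with $2\le i,j\le s-2$ *inner*, and the ring surrounding them the *rim*. Write the current function as $y+d$. At an inner node $p$ the reflection $R_p$ fixes $y$, and it replaces $d(p)$ by $\frac12\sum_{p'\sim p}d(p')-d(p)$. During plain steps the pen waits at $(1,1)$.

On the cell write the bilinear function $f=\lambda\varphi$ as $g-g'$, where

$$g=a_0+a_1(i-j)+a_3\big((i-j)^2+i+j\big),\qquad g'=a_2(i+j)+a_3\big((i+j)^2+i-j\big).$$

Since $g-g'=a_0+(a_1-a_2)i-(a_1+a_2-2a_3)j-4a_3ij$, this can be done with $g$ and $g'$ bounded by $C$ on the cell. These polynomials satisfy

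$$2g(i,j)=g(i-1,j)+g(i,j-1),\qquad 2g'(i,j)=g'(i-1,j)+g'(i,j+1). \tag{7}$$

Use the pen to set $d=g$ on the west and south sides of the rim, leaving $d=0$ on the other two sides. The corners play no part. Reflect at the inner nodes in order of increasing $i+j$. By (7) each value changes from 0 to $g$.

Now set $d=g=f+g'$ on the west and north sides, and $d=f$ on the east and south sides. Reflect at the inner nodes in order of increasing $j-i$. By (7), and since $f$ is discrete harmonic, each value becomes $2f+g'-(f+g')=f$.

Finish by writing $d=f$ on the rim and the sides of the cell. We have used $O(s)$ pen steps and $O(s^2)$ plain steps. Throughout, $d$ is bounded by $C$ and supported on $O(s^2)$ nodes, so $\|d\|\le Cs$. $\square$

**Lemma 8.** *A hat $\varphi$ of $S_h$ has drawings, with the pen starting and ending at its centre, of*

(a) *price at most $CJh^2$ and height at most $C\log2h$;*

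(b) *price at most $Ch^2$ and height at most $CJ$, provided $h\ge s$.*

**Proof.** For (a), apply lemma 6 to the grid points under $\varphi$ and pass through the functions $w_k\varphi$ by pen steps. For (b), apply it to the nodes of mesh $s$ under $\varphi$ and pass through the functions $I_s(w_k\varphi)$ by lemma 7. There are $O(h^2/s^2)$ changes, and between them the pen travels a total distance $O(h^2/s)$. The heights follow from (6). $\square$

**4. Prescribed order performance.** A prescribed schedule must treat all the functions in a subspace at once. The extra factor $(\log N)^{1/2}$ enters here through the largest value a function of norm 1 can take, just as it did in (3).

**Lemma 9.** *Let $h,\mu\ge2$, and let $V$ consist of the functions in $S_h$ vanishing outside an open box of $\mu\times\mu$ cells. Suppose each hat of $S_h$ has a drawing from and to its centre of price at most $P$ and height at most $M$, where $M\ge\log\mu$. Then $I-\Pi_V$ is a circuit of price at most*

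$$C\mu^2\,(P+J\mu^2h)\,M(\log\mu)^{1/2}. \tag{8}$$

**Proof.** The vectors $e_p$ at the $\mu^2$ cell centres are orthonormal and orthogonal to $V$. Let $Z$ be spanned by $m=(\mu-1)^2=\dim V$ of them, and let $e_*$ and $e_o$ be two others.

The maps $f\mapsto I_h(w_kf)$ run from zero to the identity on $V$. Each nontrivial step adds $\lambda(f)\varphi$, where $\varphi$ is a hat and $\lambda$ is a linear functional with $|\lambda(f)|\le\max_p|f(p)|$. Split this step in two, first adding $\lambda(f)(\varphi+Me_*)$ and then subtracting $\lambda(f)Me_*$. We obtain a sequence of at most $C\mu^2$ maps

$$F:V\to V+\operatorname{span}(e_*),$$

with differences of rank one. By (6) they all have norm at most $\Lambda=CM(\log\mu)^{1/2}$.

Put $q=\lceil4\Lambda\rceil$, $\theta=\pi/(4q)$ and $\rho=1/\sin\theta\ge4\Lambda$. We accompany each $F$ by a map $B:V\to Z$ such that

$$\|Ff\|^2+\|Bf\|^2=\rho^2\|f\|^2, \tag{9}$$

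starting with $\rho$ times any isometry. By (9), $B$ is invertible and $\|B^{-1}\|\le1/(3\Lambda)$.

Suppose the next map is $f\mapsto Ff+\langle l,f\rangle g$, where $l\in V$ and $\|g\|=1$. Then $\|l\|\le2\Lambda$. For $1\le\tau\le2$ define

$$r(\tau)=-(B^*)^{-1}\big(F^*g+\tfrac12\tau l\big)\in Z.$$

Since $\|r(\tau)\|\le1$, the intermediate value theorem gives a $\tau$ with $\tau=1+\|r(\tau)\|^2$. Put $r=r(\tau)$ and $d=g+r$. Then $\|d\|^2=\tau$ and $\langle Ff+Bf,d\rangle=-\frac12\tau\langle l,f\rangle$, so

$$R_d(Ff+Bf)=\big(Ff+\langle l,f\rangle g\big)+\big(Bf+\langle l,f\rangle r\big).$$

The second bracket defines the next $B$, and (9) is preserved.

The vector $d$ is orthogonal to $e_o$. It equals $\gamma\varphi$, with $|\gamma|\le1/M$, plus a combination of the vectors at the cell centres. Draw $\gamma\varphi$ first and then visit the centres. This drawing has price at most $P+CJ\mu^2h$ and height at most $\max(1,\|d\|)=\|d\|$. By lemma 5, $R_d$ is an orthogonal circuit of price at most $C(P+J\mu^2h)$.

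At the end $F$ is the identity, so by (9) $B=\rho\cos\theta\,\Phi$ for an isometry $\Phi$. The product of the reflections $R_d$ therefore satisfies the hypothesis of lemma 4, which gives (8). $\square$

We combine these corrections in a multilevel Schwarz cycle [17]. Let $1=h_0<h_1<\dots<h_L=n$ be powers of two. The boxes of level $i<L$ have side $h_{i+1}$ and are centred at the interior nodes of mesh $h_{i+1}/2$. To each box attach the space $V$ of functions in $S_{h_i}$ vanishing outside its interior. Give the boxes four colours according to the parities of their centres in that mesh. Boxes of one colour have disjoint interiors, so their spaces are orthogonal. The *cycle* applies $I-\Pi_V$ for every box, taking the levels from coarse to fine and each level colour by colour.

The convergence argument is that of Braess and Hackbusch [4]. We give it because our mesh ratios are unbounded.

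**Lemma 10.** *The cycle has norm at most $1-c$, whatever the $h_i$.*

**Proof.** We first show that

$$|v|\le CH\|v\|\qquad\text{if }v\perp S_H. \tag{10}$$

Let $y=A^{-1}v$, and let $Y$ be its discrete sine series, regarded as a function on $[0,n]^2$. The eigenvalue of $A$ with indices $(k,l)$ is at least $4(k^2+l^2)/n^2$, so the second derivatives of $Y$ have $L^2$ norm at most $C|v|$. The usual error bound for bilinear interpolation, applied on meshes 1 and $H$, gives $\|y-I_Hy\|\le CH|v|$. Then $|v|^2=\langle y-I_Hy,v\rangle\le CH|v|\,\|v\|$, which is (10).

Write the initial error as the orthogonal sum $x=\sum v_i$, where $v_i\in S_{h_i}$ and $v_i\perp S_{h_{i+1}}$. In one dimension take the interior hats of mesh $h_{i+1}/2$, with the first and last continued by 1 to the boundary. Their tensor products, summed by colour, give a partition of unity $\chi_1,\dots,\chi_4$ with slopes at most $C/h_{i+1}$. The function $v_{i,k}=I_{h_i}(\chi_kv_i)$ belongs to the sum of the spaces of colour $k$, and by (10)

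$$\|v_{i,k}\|\le C\big(\|v_i\|+|v_i|/h_{i+1}\big)\le C\|v_i\|.$$

Let $x'$ be the error when level $i$ begins, $x'_k$ the error after colour $k$, and $\Delta_i$ the decrease in squared norm during the level. Then $x-x'\in S_{h_{i+1}}$, $x'_k\perp v_{i,k}$ and $\|x'-x'_k\|\le2\Delta_i^{1/2}$. Hence

$$\|v_i\|^2=\langle x',v_i\rangle=\sum_k\langle x'-x'_k,v_{i,k}\rangle\le C\Delta_i^{1/2}\|v_i\|.$$

It follows that $\sum\Delta_i\ge c\|x\|^2$. $\square$

It remains to choose the meshes. A level with $h=h_i$ and $\mu=h_{i+1}/h_i$ has at most $4n^2/(\mu h)^2$ boxes.

While $h_i<J^2$, take $h_{i+1}=2h_i$. Level 0 is then a Gauss–Seidel sweep. By (8) and lemma 8(a), each of the other $O(\log J)$ levels of this kind has price $O(NJ\log J)$.

Once $h_i=2^j\ge J^2$, take $h_{i+1}=2^{\min(J,\lfloor5j/4\rfloor)}$. Then $\mu^2\le h^{1/2}\le h/J$, so by (8) and lemma 8(b) the level has price $O(NJ\sqrt j)$. These values of $j$ increase geometrically and are less than $J$, so their square roots sum to $O(\sqrt J)$.

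The cycle is therefore a circuit of price $O(NJ^{3/2})$. A bounded number of cycles reduces every error by a factor of 4.

**5. Adaptive order performance.** When the error $x$ is known, it is enough to correct along one well chosen direction. Normalise so that $\|x\|=1$, and put $y=\Pi_{S_s}x$ and $v=x-y$. By (10), $|v|\le Cs$. Let $v'$ be $v$ truncated to $[-n^{-1/2},n^{-1/2}]$, and let $v''=v-v'$. Then $x=y+v'+v''$, and each term has norm at most 1.

**Lemma 11.** *Each of $v'$, $v''$ and $y$ has a drawing whose price $P$ and height $M$ satisfy $(P+Jn)(M+1)\le CNJ$.*

**Proof.** Write $v'$ with the pen, row by row, at price $O(NJ)$. At most $n$ edges join the written nodes to the unwritten ones, and each contributes at most $1/n$ to the squared norm. So the height is at most $\sqrt2$.

The function $v''$ is nonzero at $t\le n|v|^2\le Cs^2n$ nodes. By the last part of lemma 6 they lie on a path of length $O(n\sqrt t)$. Writing the values along this path has price $O(Jsn^{3/2})$ and height at most $\sqrt8\,|v|\le Cs$.

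For $y$, put $\mu=n/s$ and let $y^{(k)}\in S_s$ be obtained by truncating the nodal values of $y$ to $[-k,k]$. We add the layers $f_k=y^{(k)}-y^{(k-1)}$ for $k=1,2,\dots$ in turn. Each layer has norm at most $C$ and values in $[-1,1]$. The Sobolev embedding of $H_0^1$ in $L^4$ shows that the fourth powers of the nodal values of $y$ sum to at most $C\mu^2$. So $f_k$ is nonzero at no more than $C\mu^2k^{-4}$ mesh nodes.

Take the sequence $w$ of lemma 6 on an array of side $2\mu+1$. The mesh can be placed inside this array in $(\mu+1)^2$ ways. By averaging, for some placement only $t_k\le C\mu^2k^{-4}$ steps occur at nodes where $f_k\ne0$. With that placement, use lemma 7 to pass through the functions $y^{(k-1)}+I_s(wf_k)$, omitting the other steps. The price, including the travel of the pen, is at most

$$C\big(t_ks^2+Js\mu\sqrt{t_k}\big)\le CNk^{-2}.$$

The total price is $O(N)$, and by (6) and lemma 7 the height is $O(J)$. $\square$

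One of the three terms, call it $g$, has $\langle x,g\rangle\ge1/3$. Since $\sum_p\langle g,e_p\rangle^2=|Ag|^2/4\le2$, there is a node $o$ with $\langle g,e_o\rangle^2\le2/N$. Put $\tilde g=g-\langle g,e_o\rangle e_o$. Then

$$\tilde g\perp e_o,\qquad \tfrac14\le\langle x,\tilde g\rangle\le\|\tilde g\|\le1.$$

The drawing of $g$ extends to a drawing of $\tilde g$ from and to $o$ at extra price $O(Jn)$. By lemmas 5 and 11, the correction along $\tilde g$ is a circuit of price $O(NJ)$. It lowers $\|x\|^2$ by at least $1/16$. A bounded number of such corrections, each chosen for the current error, reduces the norm by a factor of 4.

**6. Implementation by relaxations.** To remove the two-node gates we use the following published result. *If finitely many matrices with algebraic entries generate a dense subgroup of $SU(2)$, then for $0<\epsilon<1/2$ every element of $SU(2)$ is within $\epsilon$ of a word of length $O(\log(1/\epsilon))$ in these matrices and their inverses.* This is the spectral gap theorem of Bourgain and Gamburd [3, Theorem 1] combined with Harrow, Recht and Chuang [8, Theorem 1], the identity being adjoined to the generators to make the gap two-sided. The same statement for $SO(3)$ follows by lifting.

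**Lemma 12.** *Every two-node gate is within $n^{-3}$ in operator norm of a product of at most $CJ$ reflections $R_p$.*

**Proof.** Extend the two nodes to a path $p,p',p''$. The gate and the three reflections act on $\operatorname{span}(e_p,e_{p'},e_{p''})$ and fix its orthogonal complement. The Gram matrix of these vectors is rational and is the same for every path.

Adjacent vectors have inner product $-1/4$, so $R_pR_{p'}$ and $R_{p'}R_{p''}$ are rotations through an angle with cosine $-7/8$. They have infinite order, since $-7/4$ is not an algebraic integer. Their axes are distinct, so they generate a dense subgroup of $SO(3)$. In a Gram–Schmidt basis their entries are algebraic. Apply the quoted result to the product of the gate with $R_p$. $\square$

**Proof of the upper bounds in theorem 2.1.** First let $n$ be a power of two, and replace the two-node gates in the circuits of sections 4 and 5 by lemma 12. All the operators involved have norm at most 1, so the errors of approximation add, to a total of $O(NJ^{3/2}n^{-3})$. We obtain sequences of relaxations with factors 1 and 2 which halve the error and have the required lengths.

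For general $n$, let $n'$ be the largest power of two not exceeding $n$. Cover the domain by at most nine subsquares of side $n'$, with overlaps at least $n'/2$. Let $\Pi_i$ project onto the functions supported inside the $i$th subsquare. A partition of unity, together with $|x|\le Cn\|x\|$, gives $x=\sum x_i$ with $x_i=\Pi_ix_i$ and $\|x_i\|\le C\|x\|$.

Relaxations inside a subsquare act on the $\Pi_i$ component of the error as in the problem of size $n'$, and they fix the orthogonal component. Halve these components in turn, and let $\Delta$ be the total decrease in squared norm. Each component has norm $O(\Delta^{1/2})$ when its turn comes, and each stage moves the error by $O(\Delta^{1/2})$. So $\|\Pi_ix\|\le C\Delta^{1/2}$ for every $i$, and

$$\|x\|^2=\sum_i\langle\Pi_ix,x_i\rangle\le C\Delta^{1/2}\|x\|.$$

A bounded number of passes therefore reduces the norm by a factor of 4.

Finally replace each factor 2 by $2-n^{-3}$. This changes the product by $O(N\log^{3/2}N\cdot n^{-3})<1/4$ in norm, so the resulting schedule still halves the error. $\square$

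We do not propose these schedules for computation. Their constants are large, we have assumed exact arithmetic, and the adaptive one is built from the error itself. Their purpose is to show that corollary 2.3 cannot be improved for relaxation methods. Theorem 2.1 also concerns the first halving of the error. Repetition gives corresponding upper bounds for any tolerance, but we have not proved that the lower bounds accumulate in the same way.

The schedules let a node take many steps while its neighbors wait, so they are multistep methods rather than the one step methods analysed in [10]. We do not know how small the permitted lead of a node over its neighbors can be made before the count $N\log^{3/2}N$ is lost.
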